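# On Slicing of Mini-batches: A Sharp Comparison with the Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch of mini-batches optimal transport (BoMb-OT) compares two probability measures by optimally coupling their mini-batches of size $m$. With the sliced Wasserstein distance $SW_p$ as ground metric, its population version is a multiple of $W_1$ at $m=1$ and tends to $SW_p$, which gives only Hölder control of $W_1$, as $m\to\infty$. We determine what happens in between. Among measures on the unit ball of $\mathbb R^N$, $N\ge2$, that are $\varepsilon$ apart in $W_1$, the smallest value of the sliced BoMb-OT is, up to powers of $\log(1/\varepsilon)$,

$$\varepsilon^{1+\beta}+\varepsilon\,m^{-\beta/(2\beta+1)},\qquad \beta=1+\frac{N-2}{\min\{p,2\}}.$$

This holds for every $m$ and every $p\ge1$, with no regularity assumption. Slicing therefore loses a factor of about $m^{1/3}$ in the plane, and the exponent stays below $1/2$ in every dimension. The reason is that the sampling fluctuations of a mini-batch carry information that the projections of the underlying measure nearly erase, and no coupling of mini-batches can hide it.

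## 1. Introduction

The Wasserstein distance is a standard loss for comparing probability measures, but it is expensive on large data sets. Two remedies are widely used. Slicing averages one-dimensional transport costs over projections (Bonneel et al., 2015). Mini-batching solves transport problems between small subsamples (Fatras et al., 2020). Generative models often use both (Deshpande et al., 2018).

Slicing has a price, since measures that are far apart can have very similar projections. On a ball of $\mathbb R^N$, Bonnotte (2013) proved $W_1\lesssim SW_1^{1/(N+1)}$, and Carlier et al. (2025) obtained the optimal exponent $1/N$. Bobkov and Götze (2024) proved the exponent $2/(N+2)$ for the max-sliced distance. Niles-Weed and Shkrob (2026) give further nearly sharp comparisons, and Nguyen (2025) surveys the results for other orders. A linear comparison is impossible (see also Kitagawa and Takatsu, 2023). Discrete measures behave better. Park and Slepčev (2025) showed that the sliced and unsliced distances are nearly proportional close to a discrete measure, and an argument of Carrière et al. (2017) compares them on $m$-point clouds within a factor of order $m^2$.

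Nguyen et al. (2022) introduced the BoMb-OT, which couples the mini-batches optimally instead of averaging over all pairs. They proved that its population version is a metric for every $m$, also with a sliced ground metric, and they trained generative models with that choice. Their theorem says that a zero loss identifies the target, but not what a small loss guarantees. We therefore ask: *how small can the sliced BoMb-OT be between two measures that are $\varepsilon$ apart?* For $p=1$, the results above give a lower bound of order $\varepsilon^N+\varepsilon m^{-2}$. To our knowledge, the true dependence on $m$ has not been studied.

**Contribution:** We answer the question up to logarithmic factors, for all batch sizes, dimensions and orders.

1. We bound the sliced BoMb-OT from below by $m^{-\alpha}W_1$, up to a logarithm. Here $\alpha=\frac{N-1}{2N-1}$ for $p=1$ and $\alpha=\frac{N}{2N+2}$ for $p\ge2$. The proof recovers the measures from the covariance of their mini-batches, and it applies to singular measures as well as smooth ones.

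2. We construct measures that attain this bound up to a logarithm. Together, the two results locate the batch size beyond which the worst-case behavior of the full sliced distance takes over.

**Organization:** Section 2 recalls the distances and what existing arguments give. Section 3 states the results and explains the proofs. Section 4 draws consequences for the BoMb-OT loss, and Section 5 concludes. Complete proofs are in the supplement.

**Notation:** We fix $N\ge2$ and $p\in[1,\infty)$. Positive constants $c,C$ depend only on $N$ and $p$. All probability measures on $\mathbb R^N$ have compact support. We write $B_r$ for the closed ball of radius $r$ about the origin and $d\theta$ for the uniform probability measure on $\mathbb S^{N-1}$. The empirical measure of $X^m=(x_1,\dots,x_m)$ is $P_{X^m}$. The spectrum of a function is the support of its Fourier transform $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

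## 2. Background on sliced mini-batch optimal transport

### 2.1 Wasserstein and sliced Wasserstein distances

Let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$, and let $\theta\sharp\mu$ be the image of $\mu$ under $x\mapsto\theta\cdot x$. Then

$$W_p^p(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^pd\pi,\qquad SW_p^p(\mu,\nu)=\int W_p^p(\theta\sharp\mu,\theta\sharp\nu)\,d\theta .$$

By duality, $W_1(\mu,\nu)$ is the maximum of $\int f\,d(\mu-\nu)$ over 1-Lipschitz functions $f$.

### 2.2 Population BoMb-OT

**Definition 2.1** (Sliced population BoMb-OT; Nguyen et al., 2022). For $m\ge1$,

$$\mathcal D_p^m(\mu,\nu):=\inf_{\gamma\in\Pi(\mu^{\otimes m},\nu^{\otimes m})}\mathbb E_{(X^m,Y^m)\sim\gamma}\,SW_p(P_{X^m},P_{Y^m}).$$

Dilating both measures by $r$ multiplies $\mathcal D^m_p$ and $W_1$ by $r$.

**The two ends:** The distance $SW_p(\delta_x,\delta_y)$ is a constant multiple of $|x-y|$, so $\mathcal D^1_p$ is a constant multiple of $W_1$. The triangle inequality and the convergence of empirical measures give $\mathcal D^m_p\to SW_p$ as $m\to\infty$. The dependence on $m$ at $p=1$ is entirely due to slicing, because the same construction with ground metric $W_1$ returns $W_1$ for every $m$ (Hauray and Mischler, 2014).

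**What existing arguments give:** For every $m$,

$$c\,m^{-2}\,W_1\le\mathcal D^m_p\le m^{1-1/p}\,W_1. \tag{1}$$

The upper bound comes from a product coupling, as in Nguyen et al. (2022). The lower bound is the argument of Carrière et al. (2017). At least half of all directions satisfy $|\theta\cdot(x_i-y_j)|\ge cm^{-2}|x_i-y_j|$ for all $i,j$, and $\mathbb E\,W_1(P_{X^m},P_{Y^m})\ge W_1(\mu,\nu)$ by convexity. By (1), $W_1$ is the natural reference metric for every $p$.

## 3. Resolution of the sliced BoMb-OT

### 3.1 Definition and main results

**Definition 3.1** (Resolution). For $\varepsilon\in(0,1]$, let $\omega^m_p(\varepsilon)$ be the infimum of $\mathcal D^m_p(\mu,\nu)$ over probability measures $\mu,\nu$ on $B_1$ with $W_1(\mu,\nu)\ge\varepsilon$.

Throughout the paper,

$$\beta:=1+\frac{N-2}{\min\{p,2\}},\qquad\alpha:=\frac{\beta}{2\beta+1}.$$

**Theorem 3.2** (Lower bound). *Let $\mu\ne\nu$ be probability measures on $B_1$, and let $W=W_1(\mu,\nu)$. For every $m\ge1$,*

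$$\mathcal D^m_p(\mu,\nu)\ \ge\ c\,W^{1+\beta}+\frac{c\,W}{m^{\alpha}\,\log^{2N+5}(4/W)}.$$

The proof is in Appendices A.1–A.4. The first term survives as $m\to\infty$. Its exponent is that of Carlier et al. (2025) for $p=1$ and that of Bobkov and Götze (2024) for $p\ge2$. The second term is the new one. The next result shows that neither exponent can be improved.

**Theorem 3.3** (Matching examples). *For every $m\ge1$ and $\varepsilon\in(0,1]$, there are probability measures $\mu,\nu$ on $B_1$ with $W_1(\mu,\nu)=\varepsilon$ and*

$$\mathcal D^m_p(\mu,\nu)\le C\log^{2N+2}(4/\varepsilon)\,\big(\varepsilon^{1+\beta}+\varepsilon\,m^{-\alpha}\big).$$

The proof is in Appendix A.5. Hence $\omega^m_p(\varepsilon)$ equals $\varepsilon^{1+\beta}+\varepsilon m^{-\alpha}$ within a factor $C\log^{2N+5}(4/\varepsilon)$, uniformly in $m$. The two terms are equal at the critical batch size $m=\varepsilon^{-(2\beta+1)}$.

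*Table 1. Resolution of the sliced BoMb-OT, up to logarithms.*

| Setting | Below the critical size | Critical size | Above the critical size |
|---|---|---|---|
| $p=1$ | $\varepsilon\,m^{-(N-1)/(2N-1)}$ | $\varepsilon^{-(2N-1)}$ | $\varepsilon^{N}$ |
| $p\ge2$ | $\varepsilon\,m^{-N/(2N+2)}$ | $\varepsilon^{-(N+1)}$ | $\varepsilon^{(N+2)/2}$ |
| $N=2$, any $p$ | $\varepsilon\,m^{-1/3}$ | $\varepsilon^{-3}$ | $\varepsilon^{2}$ |

### 3.2 Ideas of the proofs

**Origin of the exponent:** The following heuristic explains $\alpha$. Suppose that $\mu$ and $\nu$ differ by an oscillation of wavelength $\delta$, so that $W_1\approx\delta$. Their projections may differ by only $\delta^{1+\beta}$. However, a slab of width $\delta$ holds about $m\delta$ points of a mini-batch, and this count fluctuates by $\sqrt{m\delta}$. If no coupling can cancel these fluctuations, they cost $\sqrt{\delta/m}$. The ratio $\delta/(\delta^{1+\beta}+\sqrt{\delta/m})$ is largest near $\delta=m^{-1/(2\beta+1)}$, where it is of order $m^\alpha$.

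**Reading a measure from its fluctuations:** Put $Z_X=\sum_i(\delta_{x_i}-\mu)$. For a symmetric kernel $\kappa$,

$$\frac1m\,\mathbb E\iint\kappa\,dZ_X\,dZ_X=\int\kappa(x,x)\,d\mu-\iint\kappa\,d\mu\,d\mu . \tag{2}$$

The left side depends only on the law of $X^m$, so the coupling cannot change it. We place a test function on the diagonal of $\kappa$ and express $\kappa$ through one-dimensional projections. Second moments are used in a similar spirit in fluctuation microscopy (Dertinger et al., 2009).

**Singular measures:** Some slabs may hold most of the mass, and their fluctuations are too large for this argument. We build $\kappa$ from thin plates, a form of the wave packets of Córdoba and Fefferman (1978), and discard the plates on which the given coupling has a large error. A counting argument modeled on the projection estimate of Kaufman (1968) shows that few points lose many plates. On those points we invert the Radon transform directly.

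**Examples:** We superpose thin oscillating discs around the origin, a building block that also appears in Niles-Weed and Shkrob (2026). We then add a common background that absorbs both the bias and the sampling noise of every projection.

## 4. Consequences for the BoMb-OT loss

**A guarantee for any number of mini-batches:** Let $\mu_n,\nu_n$ be empirical measures on $B_1$. Draw $k$ mini-batches from each of $\mu_n^{\otimes m}$ and $\nu_n^{\otimes m}$. The expectation of the optimal $k\times k$ plan is a coupling of these product measures, so the expected BoMb-OT loss is at least $\mathcal D^m_p(\mu_n,\nu_n)$. If that expected loss is at most $\delta\in(0,1]$, Theorem 3.2 gives

$$W_1(\mu_n,\nu_n)\le C\min\big\{\delta^{1/(1+\beta)},\ m^\alpha\,\delta\,\log^{2N+5}(4/\delta)\big\},$$

with no dependence on $n$ or $k$. This does not say how large $k$ must be for the loss to become small.

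**Choosing $m$:** A larger batch approximates $SW_p$ better, but in the worst case it gives a less sensitive population loss. The critical size in Table 1 exceeds $\varepsilon^{-N}$. Thus fluctuations can dominate the loss even when a mini-batch has many points in each ball of radius $\varepsilon$.

**Sample complexity:** This sensitivity has a statistical cost. Let $\mu_n,\nu_n$ be independent empirical measures of the uniform law on $B_1$. A volume bound gives $W_1(\mu_n,\nu_n)\ge cn^{-1/N}$ with probability tending to one. On this event, $\mathcal D^m_p(\mu_n,\nu_n)\ge cm^{-\alpha}n^{-1/N}/\log^{2N+5}n$. So the rate $n^{-1/2}$ stated in Theorem 3.4(ii) of Nguyen et al. (2022) cannot hold for fixed $m$ and $N\ge3$, as the case $m=1$ already shows. We do not use that statement.

## 5. Conclusion

We have determined how well the sliced population BoMb-OT separates probability measures, with optimal exponents in the distance and the batch size for every dimension and order. The logarithmic factors have not been optimized. In particular, (1) shows that $\sup W_1/\mathcal D^m_p$ is finite for each $m$, but we do not know whether the factor $\log(4/W)$ in Theorem 3.2 can be replaced by a power of $\log(2m)$. The growth of the constants with $N$ is also left open.

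---

# Supplement to "On Slicing of Mini-batches"

Appendices A.1–A.3 prove estimates at unit length scale, for measures of arbitrary diameter. Appendix A.4 sums them over scales, and Appendix A.5 constructs the examples.

## A. Proofs

We write $\sigma=\mu-\nu$. For an even profile $\psi$ and a function $b$ on the sphere, Fourier inversion in polar coordinates shows that $x\mapsto\int\psi(\theta\cdot x)b(\theta)\,d\theta$ has Fourier transform

$$c_N\,|\xi|^{1-N}\,\hat\psi(|\xi|)\,\big[b(\xi/|\xi|)+b(-\xi/|\xi|)\big]. \tag{3}$$

### A.1 Direct inversion on a small set

Fix a real radial function $\varphi$ with $\hat\varphi\in C_c^\infty$ and $\hat\varphi=1$ on $B_4$. Integrating $\nabla\varphi$ along the segments of an optimal plan gives

$$\|\varphi*\sigma\|_1\le C\,W_1(\mu,\nu). \tag{4}$$

If $\mu,\nu$ are supported in $B_{L/2}$, the same argument and the decay of $\nabla\varphi$ give

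$$\int_{\mathbb R^N\setminus[-L,L]^N}|\varphi*\sigma|\le C\,W_1(\mu,\nu)/L. \tag{5}$$

**Lemma A.1.** *Let $E=E_1\times\dots\times E_N$, where each $E_i\subset\mathbb R$ has measure at most $2L$. Then*

$$\int_E|\varphi*\sigma|\le CL^\beta\,\mathcal D^m_p(\mu,\nu).$$

*Proof.* Under any coupling, $\sigma=\mathbb E(P_{X^m}-P_{Y^m})$. By Jensen's inequality, it suffices to prove the bound with $SW_p$ in place of $\mathcal D^m_p$ and apply it to the mini-batches.

By (3), $\varphi(x)=\int\Phi(\theta\cdot x)\,d\theta$ with $\hat\Phi(\tau)=c|\tau|^{N-1}\hat\varphi(|\tau|)$. The Fourier transform of $\Phi'$ is $C^1$ and compactly supported, so $\Phi'\in L^1$.

Let $h=\mathbf 1_E\operatorname{sign}(\varphi*\sigma)$. Let $h_\theta$ be the density of $\theta\sharp(h\,dx)$, and put $G(\theta)=\|\Phi'*h_\theta\|_\infty$. Then

$$\int_E|\varphi*\sigma|=\iint(\Phi*h_\theta)(\theta\cdot x)\,d\sigma(x)\,d\theta\le\int G(\theta)\,W_1(\theta\sharp\mu,\theta\sharp\nu)\,d\theta .$$

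Every hyperplane is a graph over some coordinate hyperplane, with area element at most $\sqrt N$. Hence $|h_\theta|\le CL^{N-1}$, and $\|G\|_\infty\le CL^{N-1}$.

Also, $\hat h_\theta(\tau)=\hat h(\tau\theta)$. Fourier inversion and the Cauchy–Schwarz inequality give $G(\theta)^2\le C\int|\hat h(\tau\theta)|^2|\tau|^{N-1}d\tau$. Thus $\|G\|_2^2\le C\|h\|_2^2\le CL^N$.

Let $q=\min\{p,2\}$, with conjugate exponent $q'\ge2$. The two bounds give

$$\|G\|_{q'}\le CL^{(N-1)(1-2/q')+N/q'}=CL^\beta .$$

Hölder's inequality finishes the proof, since $W_1\le W_p$ and $q\le p$. ∎

### A.2 Plates

Fix a real even function $\psi$ such that $\hat\psi$ is smooth, nonnegative, and positive exactly on $\{1<|\tau|<2\}$. We identify $H=(\theta,t)$ with the hyperplane $\{\theta\cdot x=t\}$ and write $dH=d\theta\,dt$. For a finite signed measure $\zeta$, put

$$u_\zeta(H)=\int\psi(\theta\cdot x-t)\,d\zeta(x).$$

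Coupling the projections optimally shows that any two probability measures satisfy

$$\int|u_{\mu-\nu}|\,dH\le\|\psi'\|_1\,SW_p(\mu,\nu). \tag{6}$$

**Definition and decay:** Fix an integer $L\ge2$ and a smooth $b_0\ge0$ supported in $[-1,1]$ with $b_0(0)>0$. Let $b(\theta,\theta')$ be the multiple of $b_0(L^2|\theta-\theta'|^2)$ that is a probability density in each variable. The normalizing factor is of order $L^{N-1}$. For $Q=(z,\theta)\in\mathbb R^N\times\mathbb S^{N-1}$, define the plate

$$e_Q(x)=e_\theta(x-z),\qquad e_\theta(x)=\int\psi(\theta'\cdot x)\,b(\theta,\theta')\,d\theta' .$$

By (3), $\hat e_\theta$ is supported where $1\le|\xi|\le2$ and $\xi/|\xi|$ is within $1/L$ of $\pm\theta$. Take $\theta$ as the first axis and write $\xi=(\xi_1,\xi')$. Near the direction $\theta$,

$$L^2\big|\theta-\xi/|\xi|\big|^2=2L^2\big(1-(1+|\xi'|^2/\xi_1^2)^{-1/2}\big),$$

which is a smooth function of $(\xi_1,L\xi')$, uniformly in $L$. Hence the functions $L^{1-N}\hat e_\theta(\xi_1,\xi'/L)$ have a common compact support and uniformly bounded derivatives of each order. For every multi-index $\gamma$ and every $A>0$, it follows that

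$$|\partial^\gamma\hat e_\theta|\le C_\gamma L^{N-1+|\gamma|},\qquad|e_\theta(x)|\le C_A\big(1+|\theta\cdot x|+|x|/L\big)^{-A}. \tag{7}$$

By (3), $\int|\hat e_\theta(\xi)|^2d\theta$ is a multiple of $|\xi|^{2-2N}\hat\psi(|\xi|)^2$, with a factor of order $L^{N-1}$. We can therefore choose $dQ=c_L\,dz\,d\theta$, with $c_L$ of order $L^{1-N}$, so that

$$\int e_Q(x)e_Q(y)\,dQ=K(x-y),\qquad\hat K(\xi)=|\xi|^{2-2N}\hat\psi(|\xi|)^2. \tag{8}$$

The kernel $K$ does not depend on $L$.

**Weighted bounds:** Let $\mathsf Ah(Q)=\int h\,e_Q$, with adjoint $\mathsf A^*F=\int F(Q)e_Q\,dQ$. For a fixed point $x$, put $v(y)=(1+|y-x|^2/L^2)^N$, and write $v(Q)=v(z)$. Then

$$\|v\,\mathsf Ah\|_{L^2(dQ)}\le C\|vh\|_2,\qquad\|v\,\mathsf A^*F\|_2\le C\|vF\|_{L^2(dQ)}, \tag{9}$$

and the same bounds hold without $v$.

To prove this, let $\mathsf A_\gamma$ be the operator obtained by replacing $e_\theta(y)$ with $(y/L)^\gamma e_\theta(y)$. For each $\xi$, the set of $\theta$ with $\xi\in\operatorname{supp}\hat e_\theta$ has measure at most $CL^{1-N}$. So (7) gives

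$$c_L\int\big|L^{-|\gamma|}\partial^\gamma\hat e_\theta(\xi)\big|^2d\theta\le C_\gamma,$$

and $\mathsf A_\gamma$ is bounded on $L^2$ by Plancherel's theorem. Since $v$ is a polynomial, Taylor's formula gives the finite expansion $v(z)=\sum_\gamma v_\gamma(y)\,((y-z)/L)^\gamma$ with $|v_\gamma|\le Cv$. Hence $v\,\mathsf Ah=\sum_\gamma\mathsf A_\gamma(v_\gamma h)$, which proves the first bound. Expanding $v(y)$ around $z$ proves the second.

**From plates to hyperplanes:** For a function $u$ of hyperplanes, put

$$\bar u(z,\theta)=\int u(\theta',\theta'\cdot z)\,b(\theta,\theta')\,d\theta'.$$

In particular, $\int e_Q\,d\zeta=\bar u_\zeta(Q)$. For $H=(\theta',t)$, let $\Gamma_H$ be the measure $c_L\,b(\theta,\theta')\,d\theta\,dz$ on plates, where $dz$ now denotes surface measure on $H$. Fubini's theorem gives

$$\int F\,\bar u\,dQ=\int u(H)\Big(\int F\,d\Gamma_H\Big)dH. \tag{10}$$

Since $c_L\le CL^{1-N}$, for every $x$, $H$ and $R>0$ we have

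$$\int v^{-1}d\Gamma_H\le C,\qquad\Gamma_H\{|z-x|\le RL\}\le CR^{N-1}. \tag{11}$$

The next lemma shows that discarding the plates with a large average affects only a small set of points.

**Lemma A.2.** *Let $w\ge0$ be an integrable function of hyperplanes and let $\eta\in(0,1)$. Suppose that*

$$\lambda>C_0\,\eta^{-4N-4}\,\frac{\log L}{L}\int w\,dH,$$

*where $C_0$ is a large constant. Put $\mathcal B=\{Q:\bar w(Q)>\lambda\}$ and $\rho(x)=\int_{\mathcal B}e_Q(x)^2dQ$. Then $\Omega=\{\rho>\eta^2\}$ is contained in a product of $N$ sets, each of measure at most $2L$.*

*Proof.* It suffices to show that no coordinate projection of $\Omega$ contains $L$ points at mutual distances at least 1. Otherwise there are $x_1,\dots,x_L\in\Omega$ with $|x_i-x_j|\ge|i-j|$. Let

$$\mathcal Q_i=\{(z,\theta):|z-x_i|\le RL,\ |\theta\cdot(z-x_i)|\le R\},\qquad R=C\eta^{-2}.$$

By (7), plates outside $\mathcal Q_i$ contribute at most $\eta^2/2$ to $\rho(x_i)$ if the constant in $R$ is large. Since $|e_Q|\le C$, the set $\mathcal B\cap\mathcal Q_i$ has $dQ$-measure at least $c/R$.

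Define

$$n_i(\theta)=\#\big\{j:|\theta\cdot(x_j-x_i)|\le4R+|x_j-x_i|/L\big\}.$$

For a unit vector $e$, the set $\{\theta:|\theta\cdot e|\le s\}$ has measure at most $Cs$. Therefore

$$\int n_i\,d\theta\le1+C\sum_{j\ne i}\Big(\frac{R}{|i-j|}+\frac1L\Big)\le CR\log L .$$

For each $\theta$, the set of $z$ with $(z,\theta)\in\mathcal Q_i$ has volume at most $CR^NL^{N-1}$. Hence $\int_{\mathcal Q_i}n_i\,dQ\le CR^{N+1}\log L$. By Markov's inequality, for $n_*=CR^{N+2}\log L$ the set

$$\mathcal B_i=\{(z,\theta)\in\mathcal B\cap\mathcal Q_i:n_i(\theta)\le n_*\}$$

still has measure at least $c/R$.

Fix $H=(\theta',t)$, and let $I$ be the set of indices $i$ with $\Gamma_H(\mathcal B_i)>0$. For $i\in I$, there is $(z_i,\theta_i)\in\mathcal B_i$ with $z_i\in H$ and $|\theta_i-\theta'|\le1/L$. Thus $|\theta'\cdot x_i-t|\le2R$. For $i,j\in I$, it follows that

$$|\theta_i\cdot(x_j-x_i)|\le4R+|x_j-x_i|/L .$$

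Hence $|I|\le n_*$, and (11) gives $\sum_i\Gamma_H(\mathcal B_i)\le CR^{N-1}n_*$. By (10),

$$\frac{cL\lambda}{R}\le\sum_i\int_{\mathcal B_i}\bar w\,dQ\le CR^{2N+1}\log L\int w\,dH .$$

This contradicts the assumption on $\lambda$ when $C_0$ is large. ∎

### A.3 The estimate at one scale

**Proposition A.3.** *Let $f$ be a real function with $|f|\le1$ and spectrum in $B_2$. For all $\mu,\nu$, all $\eta\in(0,1)$ and all $\ell\ge1$,*

$$\Big|\int f\,d\sigma\Big|\le C\eta\,W_1(\mu,\nu)+C\ell\,\eta^{-2N-2}\,m^\alpha\sqrt{\log(2m)}\;\mathcal D^m_p(\mu,\nu)+Ce^{-\ell}.$$

*Proof.* Take any $D>\mathcal D^m_p(\mu,\nu)$ and a coupling with $\mathbb E\,SW_p(P_{X^m},P_{Y^m})\le D$. Put

$$Z_X=\sum_i(\delta_{x_i}-\mu),\quad Z_Y=\sum_i(\delta_{y_i}-\nu),\quad\Delta=\frac{Z_X-Z_Y}{m},\quad w(H)=\mathbb E|u_\Delta(H)|.$$

The measure $\Delta$ is $P_{X^m}-P_{Y^m}$ minus its mean $\sigma$. So (6) gives

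$$\int|u_\sigma|\,dH\le CD,\qquad\int w\,dH\le CD. \tag{12}$$

Choose $L=\lceil2m^{1/(2\beta+1)}\rceil$. Apply Lemma A.2 with $\lambda=C\eta^{-4N-4}D\,L^{-1}\log L$, and let $\mathcal G$ be the complement of $\mathcal B$. These sets are deterministic.

*Step 1: a kernel whose diagonal is close to $f$.* Since $N\ge2$, every $\xi\in B_3$ is a sum of two vectors of length $7/4$. Hence $\widehat{K^2}$, a positive multiple of $\hat K*\hat K$, is positive on $B_3$. Dividing by it under a smooth radial cutoff, we can write $f=K^2*g$ with $g$ real and $|g|\le C$. Define

$$T_x(y)=\int_{\mathcal G}e_Q(x)e_Q(y)\,dQ,\qquad\kappa(x,y)=\int g(z)\,T_x(z)\,T_y(z)\,dz .$$

Both expressions are symmetric in $x$ and $y$. With the weight $v$ centered at $x$, (7) gives $\int v(Q)^2e_Q(x)^2dQ\le C$. So (8) and (9) give

$$\|vT_x\|_2\le C,\qquad\|T_x-K(\cdot-x)\|_2^2\le C\rho(x). \tag{13}$$

The error $r(x)=\kappa(x,x)-f(x)$ therefore satisfies $|r|\le C\sqrt\rho$. In particular, $|r|\le C$ everywhere and $|r|\le C\eta$ outside $\Omega$.

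Each $T_z\in L^2$ has spectrum in $B_2$, so $\varphi*T_z^2=T_z^2$. Since $\kappa(x,x)=\int g(z)T_z(x)^2dz$, Fubini's theorem gives $\varphi*r=r$. By (4) and Lemmas A.1 and A.2,

$$\Big|\int r\,d\sigma\Big|=\Big|\int r\,(\varphi*\sigma)\,dx\Big|\le C\eta\,W_1(\mu,\nu)+CL^\beta D. \tag{14}$$

*Step 2: the kernel in terms of projections.* Put $F_x=\mathsf A(gT_x)$, so that $\kappa(x,y)=\int_{\mathcal G}F_x(Q)e_Q(y)\,dQ$. By (10),

$$\kappa(x,y)=\int a_H(x)\,u_{\delta_y}(H)\,dH,\qquad a_H(x)=\int_{\mathcal G}F_x\,d\Gamma_H . \tag{15}$$

We claim that, for every $x$,

$$\sup_H|a_H(x)|\le CL^\beta,\qquad\int a_H(x)^2dH\le C,\qquad\int w(H)\,a_H(x)^2dH\le C\lambda. \tag{16}$$

For the first bound, use $v(z)\le Cv(y)(1+|y-z|^2/L^2)^N$. The Cauchy–Schwarz inequality, (7) and (13) give $v(Q)|F_x(Q)|\le CL^{(N-1)/2}$. By (11),

$$\int|F_x|\,d\Gamma_H\le CL^{(N-1)/2}\le CL^\beta,$$

because $\beta\ge N/2$. This also justifies the use of (10) in (15).

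For the other two bounds, the Cauchy–Schwarz inequality and (11) give $a_H(x)^2\le C\int_{\mathcal G}v^2F_x^2\,d\Gamma_H$. For any $u\ge0$, (9), (10) and (13) then give

$$\int u(H)\,a_H(x)^2dH\le C\int_{\mathcal G}v^2F_x^2\,\bar u\,dQ\le C\sup_{\mathcal G}\bar u .$$

Taking $u=1$ and $u=w$ completes the proof of (16).

*Step 3: comparison of second moments.* Write (2) for $\mu$ and for $\nu$, and subtract. Since $\kappa$ is symmetric, each difference of squares factors as a sum times a difference. With $S^X_H=\int a_H\,dZ_X$ and $S^Y_H=\int a_H\,dZ_Y$, (15) gives

$$\int\kappa(x,x)\,d\sigma=\int u_\sigma(H)\Big(\int a_H\,d(\mu+\nu)\Big)dH+\int\mathbb E\big[u_\Delta(H)\,(S^X_H+S^Y_H)\big]dH. \tag{17}$$

By (12) and (16), the first term is at most $CL^\beta D$ in absolute value.

For the second term, put $s_H^2=m\int a_H^2\,d(\mu+\nu)$. By (16),

$$\int s_H^2\,dH\le Cm,\qquad\int w\,s_H^2\,dH\le Cm\lambda .$$

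Let $S$ be either $S^X_H$ or $S^Y_H$. It is a sum of independent centered variables, each bounded by $C_1L^\beta$, with total variance at most $s_H^2$. Put $t_H=s_H+C_1L^\beta$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$\mathbb E\cosh(S/t_H)-1\le e^{s_H^2/t_H^2}-1\le2s_H^2/t_H^2 .$$

Since $\cosh y-1\ge cy^2e^{|y|/2}$, we obtain $\mathbb E[S^2\mathbf 1\{|S|>4\ell t_H\}]\le Ce^{-2\ell}s_H^2$. Whatever the dependence between $S$ and $\Delta$, it follows that

$$\mathbb E|u_\Delta(H)S|\le4\ell\,t_H\,w(H)+Ce^{-\ell}s_H\big(\mathbb E\,u_\Delta(H)^2\big)^{1/2}.$$

Independence within each mini-batch gives $\int\mathbb E\,u_\Delta^2\,dH\le4\|\psi\|_2^2/m$. We integrate in $H$ and apply the Cauchy–Schwarz inequality. The second term of (17) is then bounded in absolute value by

$$C\ell\big(\sqrt{Dm\lambda}+L^\beta D\big)+Ce^{-\ell}\le C\ell\,\eta^{-2N-2}\Big(\sqrt{\tfrac{m\log L}{L}}+L^\beta\Big)D+Ce^{-\ell}.$$

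Both $\sqrt{m/L}$ and $L^\beta$ are at most $Cm^\alpha$. Combining these bounds with (14) and letting $D\downarrow\mathcal D^m_p(\mu,\nu)$ proves the proposition. ∎

### A.4 Proof of Theorem 3.2

Write $D=\mathcal D^m_p(\mu,\nu)$ and $\Lambda=\log(4/W)\ge\log2$. Choose a 1-Lipschitz $f$ on $\mathbb R^N$ with $\int f\,d\sigma=W$. After subtracting $f(0)$ and truncating, we may assume that $|f|\le1$.

Let $\chi_0$ be a real Schwartz function with integral 1 and spectrum in $B_2$, and put $\chi_j=2^{jN}\chi_0(2^j\cdot)$. Then $\|f-f*\chi_j\|_\infty\le C2^{-j}$. Set $f_0=f*\chi_0$ and $f_j=f*(\chi_j-\chi_{j-1})$ for $j\ge1$. Each $f_j$ has spectrum in $B_{2^{j+1}}$ and satisfies $|f_j|\le C2^{-j}$. We can choose $J\ge1$ with $2^J\le C/W$ such that

$$\tfrac34W\le\sum_{j=0}^J\Big|\int f_j\,d\sigma\Big|. \tag{18}$$

We bound the $j$-th term in two ways, each time after dilating space by $2^j$.

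*The first term of the theorem.* The dilated function is unchanged by convolution with $\varphi$. Apply Lemma A.1 with $E=[-L,L]^N$ and $L=A2^j$, where $A\ge2$, and use (5) outside $E$. After scaling back,

$$\Big|\int f_j\,d\sigma\Big|\le C(A2^j)^\beta D+\frac{CW}{A2^j}.$$

Take $A$ to be a large constant and sum over $j$. Then (18) gives $W\le CW^{-\beta}D$, that is, $D\ge cW^{1+\beta}$.

*The second term of the theorem.* If $m\ge W^{-(2\beta+1)}$, then $W^{1+\beta}\ge Wm^{-\alpha}$ and the claim follows from the first term. Otherwise $\log(2m)\le C\Lambda$, and Proposition A.3 gives

$$\Big|\int f_j\,d\sigma\Big|\le C\eta W+C\ell\,\eta^{-2N-2}m^\alpha\Lambda^{1/2}D+C2^{-j}e^{-\ell}.$$

We have $J+1\le C\Lambda$. Choose $\eta=c/\Lambda$ with $c$ small and $\ell=C\Lambda$ with $C$ large. The first and last terms then each sum to at most $W/4$. By (18),

$$W\le C\Lambda^{2N+9/2}\,m^\alpha D .$$

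Averaging the two lower bounds on $D$ proves the theorem. ∎

### A.5 Proof of Theorem 3.3

We use the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al., 2005, Section 5). Let $\hat\pi$ be the empirical measure of $m\ge2$ independent samples from $\pi$. With probability at least $1-1/m$, every set $U$ in a class of finite VC dimension satisfies

$$|\hat\pi(U)-\pi(U)|\le C\Big(\sqrt{\frac{\pi(U)\log m}{m}}+\frac{\log m}{m}\Big), \tag{19}$$

where $C$ depends only on the VC dimension. We apply it to intersections of two half-spaces of $\mathbb R^{2N}$.

**Proposition A.4.** *There are constants $L_0$ and $c_1\le1$ with the following property. If $L\ge L_0$ and $m\ge L^{2\beta+1}$, then some probability measures $\mu,\nu$ on $B_{8L}$ satisfy*

$$W_1(\mu,\nu)\ge c_1\log^{-2}L,\qquad\mathcal D^m_p(\mu,\nu)\le CL^{-\beta}\log^2L .$$

*Proof. Step 1: one disc.* Fix nonzero real functions $\chi\in C_c^\infty((1/2,1))$ and $\phi\in C_c^\infty((-1,1))$. For $\vartheta\in\mathbb S^{N-1}$, put

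$$V_\vartheta(x)=\phi^{(N)}(\vartheta\cdot x)\,\chi\big(|x-(\vartheta\cdot x)\vartheta|/L\big)\,\vartheta,\qquad f_\vartheta=\operatorname{div}V_\vartheta .$$

These are supported in the intersection of the slab $\{|\vartheta\cdot x|\le1\}$ with the shell $\mathcal R=\{L/2\le|x|\le2L\}$. Derivatives of $V_\vartheta$ up to order three are bounded by $C$, and $\|f_\vartheta\|_2^2=cL^{N-1}$.

For a direction $\theta$, let $a=\theta\cdot\vartheta$ and $r=r(\theta,\vartheta)=\sqrt{1-a^2}$. Put $G(\tau)=\int_{\{y\in\mathbb R^{N-1}:\,y_1\le\tau\}}\chi(|y|)\,dy$. For $r>0$,

$$\int_{\theta\cdot x\le t}f_\vartheta\,dx=L^{N-1}\int\phi^{(N+1)}(s)\,G\Big(\frac{t-as}{Lr}\Big)ds .$$

The left side vanishes for $|t|>1+Lr$ and is always $O(L^{N-1})$. Integrating by parts $N+1$ times shows that it is also $O(L^{N-1}(Lr)^{-N-1})$. Hence

$$(1+|t|)\,\Big|\int_{\theta\cdot x\le t}f_\vartheta\,dx\Big|\le CL^{N-1}(1+Lr)^{-N}. \tag{20}$$

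*Step 2: directions and signs.* Let $M=\lceil L\rceil$ if $p\le2$ and $M=\lceil L^{N-1}\rceil$ if $p>2$. Draw $\vartheta_1,\dots,\vartheta_M$ independently and uniformly, and put

$$S(\theta)=\sum_j\big(1+Lr(\theta,\vartheta_j)\big)^{-N}.$$

The summands lie in $[0,1]$, and $\mathbb ES(\theta)\le CML^{1-N}\le C$. Therefore $\mathbb ES^p\le C\,\mathbb E(e^S-1)\le CML^{1-N}$.

For $x\in\mathcal R$, the event $|\vartheta_j\cdot x|\le2$ has probability at most $C/L$. We apply Chernoff's bound on a 1-net of $\mathcal R$, and Markov's inequality to $\int S^pd\theta$. This lets us fix directions for which

$$\int S^p\,d\theta\le CML^{1-N},\qquad\sup_{x\in\mathcal R}\#\{j:|\vartheta_j\cdot x|\le1\}\le C\,\frac ML\log L. \tag{21}$$

Now let $V=\sum_j\pm V_{\vartheta_j}$ with independent uniform signs, and let $f=\operatorname{div}V$. Put $A=C_2\sqrt{M/L}\,\log L$. The functions $V$, $f$ and $\nabla f$ are $CM$-Lipschitz. By (21) and Hoeffding's inequality on a $1/M$-net of $\mathcal R$, for large $C_2$ we have

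$$\max\{\|V\|_\infty,\|f\|_\infty,\|\nabla f\|_\infty\}\le A$$

with probability at least $1-1/(4M)$.

The variable $\|f\|_2^2$ has mean $M\|f_{\vartheta_1}\|_2^2$ and never exceeds $M$ times this mean. So it is at least half its mean with probability at least $1/(2M)$. We fix signs for which both events hold. In particular, $\|f\|_2^2\ge cML^{N-1}$.

*Step 3: the measures.* Let $\mu$ give weight $1/2$ to the uniform law on $B_{8L}$. Split the remaining weight equally among the uniform laws on the balls $B_{2^i}$ with $1\le2^i\le L/4$. On $\mathcal R$, the density of $\mu$ is a constant $\rho_0=cL^{-N}$.

A projection of the uniform law on $B_s$ has density at least $c/s$ on $[-s/2,s/2]$. Hence every $\theta\sharp\mu$ has density at least

$$\frac{c}{(1+|t|)\log L}\qquad\text{for }|t|\le4L. \tag{22}$$

Put $\nu=\mu+\frac{\rho_0}{2A}f\,dx$, which is a probability measure. Testing against the 1-Lipschitz function $f/A$ gives

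$$W_1(\mu,\nu)\ge\frac{\rho_0\|f\|_2^2}{2A^2}\ge c_1\log^{-2}L .$$

By (20),

$$\big|(\mu-\nu)\{\theta\cdot x\le t\}\big|\le\frac{C\,S(\theta)}{(1+|t|)\sqrt{ML}\,\log L}. \tag{23}$$

Following Moser (1965), consider the path $(1-s)\mu+s\nu$ for $s\in[0,1]$. It solves the continuity equation with velocity $-V/(2A+sf)$. This velocity is smooth, is supported in $\mathcal R$, and has norm at most 1. Its time-one flow $\Psi$ sends $\mu$ to $\nu$, fixes every point outside $\mathcal R$, and satisfies $|\Psi(x)-x|\le1$.

*Step 4: the mini-batches.* Draw $x_1,\dots,x_m$ independently from $\mu$ and set $y_i=\Psi(x_i)$. Let $\pi$ be the law of $(x_1,y_1)$, and work on the event (19). Fix $\theta$, and let $F_X,F_Y$ be the distribution functions of the projected mini-batches. Then

$$F_X(t)-F_Y(t)=\hat\pi\{\theta\cdot x\le t<\theta\cdot y\}-\hat\pi\{\theta\cdot y\le t<\theta\cdot x\}.$$

This vanishes for $|t|>2L$. Each of the two sets has $\pi$-mass at most $C/L$, because it forces $x\in\mathcal R$ and $|\theta\cdot x-t|\le1$. Since $m\ge L^3$, (19) and (23) give

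$$|F_X(t)-F_Y(t)|\le\frac{C\,S(\theta)}{(1+|t|)\sqrt{ML}\,\log L}+C\sqrt{\frac{\log m}{Lm}}. \tag{24}$$

Define

$$h(\theta)=C_3\Big(\frac{S(\theta)}{\sqrt{ML}}+\log L\,\sqrt{\frac{L\log m}{m}}\Big).$$

Suppose that $h=h(\theta)\le1$ and $|t|\le2L$. By (22), each of the intervals $(t-h,t]$ and $(t,t+h]$ has $\theta\sharp\mu$-mass at least $cC_3$ times the right side of (24). This mass is also at least $cC_3\log m/m$. For large $C_3$, (19) shows that the empirical mass of each interval is at least half its true mass, and hence exceeds the right side of (24). Therefore

$$F_X(t-h)\le F_Y(t)\le F_X(t+h)\qquad\text{for all }t\in\mathbb R .$$

The quantile functions thus differ by at most $h$, so $W_p(\theta\sharp P_{X^m},\theta\sharp P_{Y^m})\le h(\theta)$. The same bound holds when $h(\theta)>1$, because $|x_i-y_i|\le1$.

Outside the event (19), the sliced distance is at most 1. With (21), we obtain

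$$\mathcal D^m_p(\mu,\nu)\le C\,\frac{(ML^{1-N})^{1/p}}{\sqrt{ML}}+C\log L\,\sqrt{\frac{L\log m}{m}}+\frac1m .$$

For both choices of $M$, the first term is at most $CL^{-\beta}$. Since $m\ge L^{2\beta+1}$ and $\log m/m$ is decreasing, the other terms are at most $CL^{-\beta}\log^2L$. ∎

We now finish the proof of Theorem 3.3. Let $\Lambda=\log(4/\varepsilon)$ and

$$L=\min\Big\{m^{1/(2\beta+1)},\ \frac{c_1}{8\varepsilon\Lambda^2}\Big\}.$$

Suppose first that $L\ge L_0$. Take the measures of Proposition A.4 and dilate them so that their $W_1$ distance is $\varepsilon$. Since $\log L\le\Lambda$, the dilation factor is at most $\varepsilon\Lambda^2/c_1\le1/(8L)$. The new measures are supported in $B_1$ and satisfy

$$\mathcal D^m_p\le C\varepsilon\Lambda^4L^{-\beta}.$$

If $L<L_0$, two Dirac masses at distance $\varepsilon$ satisfy the same bound. Finally, $L^{-\beta}\le m^{-\alpha}+C\varepsilon^\beta\Lambda^{2\beta}$ and $2\beta+4\le2N+2$. This proves the theorem. ∎
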